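# A short proof of the expected *k*-anonymity formula for HyperLogLog sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** A hospital that answers a federated query with a HyperLogLog (HLL) sketch needs to know how many buckets can be traced to only a few patients. In the random oracle model, Tao, Weber and Yu expressed the expected number of such buckets as a nested sum over bucket sizes. Their proof conditions first on the sizes of all the buckets and then on the number of matching patients in one bucket. For large populations, they had to approximate the resulting sum.

**Results:** In the same model, we derive their theorem from one observation: prescribing a bucket's value and its set of colliding patients places a separate condition on each patient. The proof covers every population, non-empty query set, number of buckets and threshold $k$. It also gives an exact formula with no sum over bucket sizes. Keeping $L$ hash levels of that formula costs $O(kL)$ arithmetic operations and integer powers, with error at most $|B|2^{-L}$ for a query set $B$.

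## 1 Introduction

Hospitals in a federated network share patients, so adding their local counts overstates the number of people who match a query. Yu and Weber (2020) proposed that hospitals instead return HLL sketches (Flajolet *et al.*, 2007), which can be merged without double counting. Such sketches disclose information about individuals (Desfontaines *et al.*, 2019). One measure of this disclosure, in the spirit of $k$-anonymity (Sweeney, 2002), is the number of buckets whose reported value could have come from only a few of the hospital's patients.

Tao *et al.* (2021, Theorem 2.2) determined the expectation of this number, and theirs is the only earlier proof we know. They solve the one-bucket problem, condition on the multinomial vector of bucket sizes, sum out all but one coordinate and then condition on a hypergeometric count. The resulting formula takes time quadratic in the population size, which leads them to develop two approximations.

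Two known ideas suggest a shorter route. The first is to find the distribution of ties for the maximum of a discrete sample by fixing the maximum and the observations that attain it. That distribution is classical (Brands *et al.*, 1994, Lemma 2.1; Kirschenhofer and Prodinger, 1996), and it settles the case of one bucket in which every patient matches the query. The second is to absorb the choice of bucket into each item's probability, as in the standard formula for the distribution of an HLL register (see Karppa and Pagh, 2022, Lemma 3.1, and the proof of Lemma 9 in Gerin, 2026).

In this article, we combine these ideas for a query set inside a background population. One product then evaluates the expectation for any number of buckets, without conditioning. The complete proof is in Sections 2.3 and 2.4, and it uses none of the cited results. Sections 3 and 4 give consequences.

## 2 Materials and methods

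### 2.1 Setting and summary

We use the model of Tao *et al.* (2021). The background population is a finite set $A$, and the patients matching the query form a non-empty subset $B\subseteq A$. Write $N=|A|$ and $M=|B|$, and fix integers $m,k\ge1$.

Each patient $x$ receives a bucket $p(x)$, uniform on $\{1,\dots,m\}$, and a hash $\sigma(x)$, uniform on $(0,1]$. The random oracle assumption is that all these variables are independent. Call $\bar\sigma(x)=\lfloor-\log_2\sigma(x)\rfloor$ the *level* of $x$, and put

$$q_i=\frac{1}{m\,2^{i+1}}\qquad(i\ge0).$$

A patient lands in bucket 1 at level exactly $i$ with probability $q_i$, and in bucket 1 at level at least $i$ with probability $2q_i$. Throughout, $0^0=1$.

### 2.2 *k*-Anonymity and HLL

Let $A_j=\{x\in A:p(x)=j\}$ and $B_j=A_j\cap B$. If $B_j$ is non-empty, the value of bucket $j$ and its set of *collisions* are

$$h_j=\max_{x\in B_j}\bar\sigma(x),\qquad e_j=\{x\in A_j:\bar\sigma(x)=h_j\}.$$

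Otherwise, set $h_j=-\infty$ and $e_j=\varnothing$. A non-empty collision set therefore always meets $B$. The quantity of interest is

$$\mathbb E(k)=\mathbb E\,\bigl|\{j:0<|e_j|\le k\}\bigr|.$$

For example, $\mathbb E(9)$ is the expected number of buckets that fail to be 10-anonymous.

### 2.3 Probability of a prescribed collision set

**Lemma 2.1.** *Let $i\ge0$, and let $S\subseteq A$ consist of $u\ge1$ patients in $B$ and $v\ge0$ patients outside $B$. Then*

$$P(h_1=i,\ e_1=S)=q_i^{\,u+v}(1-2q_i)^{M-u}(1-q_i)^{N-M-v}.$$

*Proof.* Since $S$ meets $B$, the event occurs exactly when every patient satisfies the condition in the corresponding row:

| Patients | Number | Condition | Probability for each |
|---|---|---|---|
| $S$ | $u+v$ | lands in bucket 1 at level $i$ | $q_i$ |
| $B\setminus S$ | $M-u$ | avoids all levels $\ge i$ of bucket 1 | $1-2q_i$ |
| all others | $N-M-v$ | avoids level $i$ of bucket 1 | $1-q_i$ |

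Patients are independent, so the probabilities multiply. □

### 2.4 Expected number of buckets with at most *k* collisions

Define

$$F_m(N,M)=\sum_{i\ge0}\ \sum_{u,v}\binom Mu\binom{N-M}{v}q_i^{\,u+v}(1-2q_i)^{M-u}(1-q_i)^{N-M-v},\tag{1}$$

where the inner sum is over $1\le u\le M$ and $0\le v\le N-M$ with $u+v\le k$.

To state the theorem of Tao *et al.*, let $D$ be the event $0<|e_1|\le k$ and, in their notation, put

$$P_a=P(|A_1|=a),\qquad P_{a,b}=P\bigl(|B_1|=b\bigm||A_1|=a\bigr),\qquad P_{k,a,b}=P\bigl(D\bigm||A_1|=a,\ |B_1|=b\bigr).$$

Terms conditioned on an impossible event are omitted. Part (ii) below is their Theorem 2.2, with all three factors evaluated.

**Theorem 2.2.** *In the model of Section 2.1, the following hold for all $1\le M\le N$ and $m,k\ge1$.*

*(i)* $\mathbb E(k)=mF_m(N,M)$.

*(ii) We have*

$$\mathbb E(k)=m\sum_{a=1}^{N}P_a\sum_{b=1}^{\min(a,M)}P_{k,a,b}\,P_{a,b},\tag{2}$$

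*where*

$$P_a=\binom Na\frac1{m^a}\Bigl(1-\frac1m\Bigr)^{N-a},\qquad P_{a,b}=\frac{\binom Mb\binom{N-M}{a-b}}{\binom Na},\qquad P_{k,a,b}=F_1(a,b).$$

*Proof.* (i) By linearity of expectation and symmetry of the buckets, $\mathbb E(k)=mP(D)$. There are $\binom Mu\binom{N-M}v$ sets $S$ with given $u$ and $v$. Summing Lemma 2.1 over $i$ and over the sets $S$ of size at most $k$ that meet $B$ therefore gives $P(D)=F_m(N,M)$.

(ii) The product $P_aP_{a,b}P_{k,a,b}$ equals $P(D,\ |A_1|=a,\ |B_1|=b)$. Since $D$ forces $b\ge1$, the products in (2) add up to $P(D)$, which proves (2).

To evaluate the factors, take $T\subseteq A$ with $|T|=a$ and $|T\cap B|=b$. Then $P(A_1=T)=m^{-a}(1-1/m)^{N-a}$. Of the $\binom Na$ sets of size $a$, exactly $\binom Mb\binom{N-M}{a-b}$ contain $b$ members of $B$. This gives $P_a$ and $P_{a,b}$. Levels are independent of buckets, so given $A_1=T$, bucket 1 follows the model with $m=1$, population $T$ and query set $T\cap B$. By (i), $P(D\mid A_1=T)=F_1(a,b)$ for every such $T$, so $P_{k,a,b}=F_1(a,b)$. □

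*Remark.* Tao *et al.* write $P_{a,b}$ as $\binom ab\binom{N-a}{M-b}/\binom NM$, which is the same ratio of factorials. Their expression for $P_{k,a,b}$ is their Lemma 2.1 summed over the number of collisions. It agrees with $F_1(a,b)$ except that the printed sum starts at $i=1$. The term $i=0$ is needed. For $a=2$ and $b=k=1$, we are computing the probability that two levels differ, which is $2/3$, whereas omitting $i=0$ gives $5/12$. This correction does not affect identity (2).

## 3 Algorithms

Only the sum over levels in (1) is infinite, and its tail has a direct bound. Let $\mathbb E^{(L)}(k)$ denote $m$ times the part of (1) with $i<L$.

**Corollary 3.1.** *In the model of Section 2.1, for every integer $L\ge1$,*

$$0\le\mathbb E(k)-\mathbb E^{(L)}(k)\le M2^{-L}.$$

*The value $\mathbb E^{(L)}(k)$ can be computed with $O(kL)$ arithmetic operations and integer powers.*

*Proof.* By Lemma 2.1, the omitted terms total $mP(D,\ h_1\ge L)$. A union bound over $B$ shows that this is at most $m\cdot M\cdot2q_L=M2^{-L}$.

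At level $i$, put

$$\alpha_u=\binom Mu q_i^u(1-2q_i)^{M-u},\qquad \beta_v=\binom{N-M}v q_i^v(1-q_i)^{N-M-v},$$

with $\alpha_u=0$ for $u>M$ and $\beta_v=0$ for $v>N-M$. This level contributes

$$\sum_{u=1}^k\alpha_u\,(\beta_0+\dots+\beta_{k-u})$$

to (1). Compute the binomial coefficients by successive ratios and the bracketed expressions as running sums. Each level then takes $O(k)$ operations. □

For $L=64$ and $M\le10^7$, the truncation error is below $10^{-12}$. This bound does not include floating-point rounding.

## 4 Results

Tao *et al.* observed numerically that the fraction of non-anonymous buckets depends mainly on the prevalence $M/N$. Formula (1) identifies the large-population limit. As with ties among geometric variables (Kirschenhofer and Prodinger, 1996), the limit is expressed through a periodic function of a logarithm.

**Corollary 4.1.** *In the model of Section 2.1, fix $k$. Suppose that $N/m\to\infty$, that $M/N\to r\in(0,1)$ and that the fractional part of $\log_2(N/m)$ tends to $\theta$. Then*

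$$\frac{\mathbb E(k)}m\to\Phi(\theta):=\sum_{j\in\mathbb Z}\varphi(2^{j+\theta}),\qquad \varphi(y)=e^{-(1+r)y}\sum_{n=1}^k\bigl(1-(1-r)^n\bigr)\frac{y^n}{n!}.$$

*The average of this limit over $\theta$ is*

$$\int_0^1\Phi(\theta)\,d\theta=\frac1{\ln2}\sum_{n=1}^k\frac{1-(1-r)^n}{n(1+r)^n}.\tag{3}$$

*Proof.* Reindex (1) by $j=\lfloor\log_2(N/m)\rfloor-i-1$, treating absent terms as zero. Then $x=Nq_i$ lies in $[2^j,2^{j+1})$, and for fixed $j$ it tends to $y=2^{j+\theta}$. The summand indexed by $(j,u,v)$ tends to

$$\frac{(ry)^u}{u!}\,\frac{((1-r)y)^v}{v!}\,e^{-(1+r)y}.$$

By the binomial theorem, these limits sum over $u,v$ to $\varphi(y)$.

Put $n=u+v\ge1$. Since $q_i\le1/2$, the summand is at most

$$x^n(1-q_i)^{N-n}\le(2x)^ne^{-x}\le2^{(j+2)n}e^{-2^j}.$$

This bound is summable over $j\in\mathbb Z$, so dominated convergence gives the limit.

Finally, $\int_0^1\Phi(\theta)\,d\theta=(\ln2)^{-1}\int_0^\infty\varphi(y)\,dy/y$. Applying $\int_0^\infty y^{n-1}e^{-(1+r)y}\,dy=(n-1)!/(1+r)^n$ to each term gives (3). □

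For $r=0.1$ and $k=9$, expression (3) is approximately $0.709$. As a consistency check, the simulations of Tao *et al.* (2021, Table 2) with $N=10^7$ give fractions $0.705$, $0.708$ and $0.712$ for $m=100$, $500$ and $1000$.

## 5 Discussion

The simplification comes from working with patients, who are independent, instead of bucket sizes, which are not. Lemma 2.1 handles $m$ buckets with no more work than one, and the expectation follows by adding up disjoint events. That derivation needs no multinomial or hypergeometric distribution and no conditional independence argument. Bucket sizes enter only in part (ii) of Theorem 2.2, to recover the published form of the answer. There, as in the original proof, we use the law of total probability, but the sizes of the other $m-1$ buckets never appear.

The shorter derivation also removes the need for the two earlier approximations. In Table 1, as in Tao *et al.*, the number of levels is treated as a constant and an integer power as one operation.

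**Table 1.** Ways to evaluate $\mathbb E(k)$

| Method | Operations | Approximation beyond truncating levels |
|---|---|---|
| Nested sum (2) | $O(k^2N^2)$ | none |
| Tao *et al.*, A1 | $O(k^2N/m)$ | discards atypical bucket sizes |
| Tao *et al.*, A2 | $O(k^2\sqrt{N/m})$ | also replaces the size of $B_1$ by its conditional mean |
| Formula (1) | $O(k)$ | none |

## 6 Conclusion

In the random oracle model, the expected $k$-anonymity formula of Tao, Weber and Yu follows from a product over three classes of patients. The same product gives an exact series that is inexpensive to evaluate and has an explicit truncation bound. Like the original theorem, these results concern an average over the hash function and do not certify the privacy of a particular released sketch.
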